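# A Coding Theorem for Conformal Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) turns any classifier into a set predictor with guaranteed coverage, and conformal training tries to make the sets small. Correia et al. observed that CP is a form of list decoding and derived training objectives from the converse inequalities of that theory. In this work, we prove a corresponding coding theorem. For $M$ labels and a list budget $k$, we construct a random code with $O(k\log M)$ real coordinates, a list decoder and a **convex** loss. A model that minimizes this loss recovers every conditional probability above $1/k$, and hence the smallest prediction sets, up to an error that is any chosen inverse power of $k$. With $O(k\log^2M)$ coordinates, recovery is **exact** for all data distributions at once. The loss and the decoder run in time $k\,\mathrm{polylog}\,M$, so the label space may be exponentially large. We also prove two converses: (i) every convex objective with a comparable guarantee needs $\Omega(k\log(M/k))$ outputs, and (ii) cross-entropy through any $d$-dimensional softmax layer can leave an error of order $k/d$, and needs $\Omega(M)$ outputs to be exact.

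## 1 Introduction

Classifiers are increasingly asked to choose among millions of products, diagnoses or strings. Only a few answers are usually plausible for a given input, and conformal prediction [1] reports them as a set that contains the truth with a prescribed probability. The smallest such sets are obtained by thresholding the true conditional probabilities [2]. The standard way to learn those probabilities fits one output per label, although almost none of them will enter the set.

Correia, Massoli, Louizos and Behboodi [3] identified CP with variable-size list decoding. They used Fano's inequality and data processing to bound $H(Y|X)$ from above, and minimized the bounds during training. Their objectives are nonconvex, score every label, and come with no guarantee of reaching the smallest sets. They also use only the converse half of list decoding. The other half says that short codes with fast decoders exist.

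In this work, we develop that half. We treat the output of the model as a received word and the prediction set as its decoded list. Our decoder computes a convex lower estimate and a concave upper estimate of the weight of each label. We train with the upper estimate and predict with the lower one. An exact inequality between the two prevents the model from exploiting collisions in the code. The result is a convex objective that obeys a Pinsker inequality, as cross-entropy does, but whose cost is nearly linear in the list budget and polylogarithmic in the number of labels. We assume no structure on the labels and no sparsity of $P_{Y|X}$.

Section 2 gives the background. Section 3 presents the code and the main theorem, Section 4 applies it to conformal training, and Section 5 gives the converses. We discuss related work in Section 6 and conclude in Section 7. All proofs are in the appendices.

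## 2 Background

Let $\mathcal Y=\{1,\dots,M\}$ and write $p_x=P_{Y|X=x}$. Logarithms are natural, and all models and set predictors are measurable.

### 2.1 Conformal Prediction

An estimate $\hat p(y|x)$ defines nested sets $\mathcal C_\tau(x)=\{y:\hat p(y|x)\ge\tau\}$. Given $n\ge1/\alpha$ calibration points, split conformal prediction (SCP) takes $\hat\tau$ to be the $\lfloor\alpha(n+1)\rfloor$-th smallest of the values $\hat p(Y_i|X_i)$.

**Theorem 2.1** ([1]). *If the calibration and test points are i.i.d. and independent of $\hat p$, then $\mathbb P(Y\in\mathcal C_{\hat\tau}(X))\ge1-\alpha$.*

Since validity is automatic, methods are compared by their *inefficiency* $\mathbb E|\mathcal C(X)|$. The oracle $\mathcal C^*_\tau(x)=\{y:p_x(y)\ge\tau\}$ minimizes the cost
$$\mathbb P(Y\notin\mathcal C(X))+\tau\,\mathbb E|\mathcal C(X)|.\tag{1}$$
The excess cost of any other set predictor is its *regret*
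$$\mathrm{Reg}_\tau(\mathcal C)=\mathbb E\sum_{y\in\mathcal C(X)\triangle\mathcal C^*_\tau(X)}|p_X(y)-\tau|.\tag{2}$$

### 2.2 Conformal Prediction as List Decoding

Following [3], we regard $Y$ as a message and $\mathcal C(X)$ as a decoded list. We fix an integer *list budget* $2\le k\le M$ and put $\lambda=1/k$. For $\tau>\lambda$, the oracle list has at most $k$ labels and is determined by the clipped vector $\max(p_x,\lambda)$. This vector is what we set out to learn. The matching notion of uncertainty is the *truncated conditional entropy*
$$H_\lambda(Y|X)=\mathbb E\big[-\log\max(p_X(Y),\lambda)\big]-\mathbb E\sum_y\min(p_X(y),\lambda),$$
which tends to $H(Y|X)$ as $\lambda\to0$.

We use one classical fact about codes [4]. There is an absolute constant $\gamma\in(0,1)$ such that, for every $M$, some binary code with $M$ words and length $\ell=O(\log M)$ can be encoded, and decoded from up to $\gamma\ell$ errors, in time $\mathrm{poly}(\ell)$. We write its words as unit vectors $g_y\in\{\pm\ell^{-1/2}\}^\ell$. Distinct words differ in more than $\gamma\ell$ places, so $\langle g_y,g_j\rangle\le1-2\gamma$ for $j\ne y$.

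## 3 Coding Theory Applied to Conformal Prediction

In this section, we construct the code, the decoder and the loss. Fix an absolute constant $0<\beta\le\gamma/8$ with $1/\beta$ an integer, and put $\eta=1-4\beta$.

### 3.1 The Code

Choose an integer *redundancy* $a\ge1$. Let $T=4a/\beta$, and let $B$ be the smallest power of two that is at least $4e^3k/\beta$. Draw independent hash functions $h_1,\dots,h_T:\mathcal Y\to\{1,\dots,B\}$, each with uniform and $k$-wise independent values. A *cell* is a pair $c=(t,b)$, and we write $y\in c$ if $h_t(y)=b$. Each label lies in $T$ cells.

The model outputs a mass $w_c\in\mathbb R$ and a vector $z_c\in\mathbb R^\ell$ for every cell. Its output $v=(w_c,z_c)_c$ therefore has dimension
$$d=TB(\ell+1)=O(ak\log M).$$
The total mass of $v$ is $W(v)=\frac1T\sum_cw_c$. A weighted list $u\in\mathbb R_+^M$ is encoded as
$$\mathrm{Enc}(u)=\Big(\sum_{j\in c}u_j,\ \sum_{j\in c}u_jg_j\Big)_c .$$
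We call a set $S$ of at most $k$ labels *good* if every subset $S'\subseteq S$ meets at least $(T-a)|S'|$ cells.

### 3.2 A Convex List Decoder

Given an output $v$ and a tentative list $u$, the residuals in cell $c$ are
$$\rho_c=w_c-\sum_{j\in c}u_j,\qquad r_c=z_c-\sum_{j\in c}u_jg_j .$$
The cell offers two estimates of the weight of a label $y\in c$:
$$\mathrm{lo}_{y,c}(v,u)=u_y+\frac{\langle g_y,r_c\rangle-\eta\rho_c}{1-\eta},\qquad \mathrm{up}_{y,c}(v,u)=u_y+\frac{\langle g_y,r_c\rangle+\rho_c}{2}.$$
Starting from $L^0=0$, the decoder performs $R=\lfloor\log_2k\rfloor+1$ rounds of
$$L^{i+1}_y=\max\Big\{L^i_y,\ \max_{c\ni y}\mathrm{lo}_{y,c}(v,L^i)\Big\}.\tag{3}$$
It returns $L(v)=L^R$ and $U_y(v)=\min_{c\ni y}\mathrm{up}_{y,c}(v,L(v))$.

The set $\mathcal V$ of *admissible* outputs consists of those $v$ with $W(v)\le1$ whose residuals at $u=L(v)$ satisfy $\|r_c\|_2\le\rho_c$ in every cell. It plays the role that the probability simplex plays for cross-entropy. Appendix C shows how to train with unconstrained outputs.

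**Proposition 3.1 (Convex Decoding).** *For every choice of the hash functions:*

1. *Each $L_y$ is convex, each $U_y$ is concave, and $\mathcal V$ is convex.*
2. *On $\mathcal V$, we have $0\le L_y\le U_y\le W$ and $\sum_yL_y\le W$.*
3. *If $u\ge0$ and $\|u\|_1\le1$, then $v=\mathrm{Enc}(u)$ is admissible, $W(v)=\|u\|_1$, and $L(v)\le u\le U(v)$.*

The next inequality is the core of the paper. It holds for every admissible output, whether or not that output encodes a list.

**Proposition 3.2 (Budget Inequality).** *If $S$ is good and $v\in\mathcal V$, then*
$$\sum_{y\in S}\big(U_y(v)-L_y(v)\big)\le(1-\beta)\Big(W(v)-\sum_{y\in S}L_y(v)\Big).\tag{4}$$

In particular, $\sum_{y\in S}U_y\le W$. Although many labels share each cell, the model cannot collect more credit on $S$ than the mass it has spent.

### 3.3 The Coding Theorem

We define the loss, and the estimate associated with a model $f:\mathcal X\to\mathcal V$, by
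$$\mathcal L(v,y)=W(v)-1-\log\big(\lambda+U_y(v)\big),\qquad \hat p_f(y|x)=\lambda+L_y(f(x)).\tag{5}$$

**Theorem 3.3 (Coding Theorem for Conformal Training).** *The construction above has $O(ak\log M)$ outputs and the following properties.*

1. **Convexity and cost.** *The loss $\mathcal L(\cdot,y)$ is convex. Testing whether $v\in\mathcal V$ and, if so, computing $\mathcal L(v,y)$, a subgradient and the nonzero entries of $L(v)$ takes $k\cdot\mathrm{poly}(a\log M)$ arithmetic operations.*

2. **Tightness and recovery.** *For every distribution $P$ there is a slack $\xi(P)\ge0$, depending on the hash functions, such that*
$$H_\lambda(Y|X)-\xi(P)\ \le\ \inf_f\mathbb E\,\mathcal L(f(X),Y)\ \le\ H_\lambda(Y|X).$$
*For every model $f$, put $\varepsilon_f=\mathbb E\,\mathcal L(f(X),Y)-H_\lambda(Y|X)+2\xi(P)$. Then $\varepsilon_f\ge0$ and, with the absolute constant $K=2+2/\beta$,*
$$\mathbb E\,\big\|\hat p_f(\cdot|X)-\max(p_X,\lambda)\big\|_1\le\sqrt{2\varepsilon_f}+K\varepsilon_f.\tag{6}$$

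3. **Vanishing and zero error.** *For every $P$, the expectation of $\xi(P)$ over the hash functions is at most $k^{2-a}$. If $a\ge1+\log M$, then with probability at least $1-1/M$ we have $\xi(P)=0$ for all $P$ simultaneously.*

The leading term in (6) is that of Pinsker's inequality for cross-entropy with $M$ outputs, and neither constant depends on $k$ or $M$. When the slack is zero, (5) is an upper bound on the truncated entropy that is attained, and every minimizer decodes almost surely to $\max(p_X,\lambda)$.

## 4 Conformal Training

Algorithm 1 gives the resulting method. Unlike the methods of [3, 5], it needs no batch splitting, differentiable sorting or temperature. One trained model serves every threshold $\tau\ge2\lambda$.

> **Algorithm 1: Coded conformal training.**
> 1. Draw the hash functions.
> 2. For each training example $(x,y)$, run the decoder (3) on $f(x)$, and update $f$ to decrease $\mathcal L(f(x),y)$.
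> 3. Compute $\hat\tau$ from the values of $\hat p_f$ on the calibration data.
> 4. For a test input $x$, return $\{y:\lambda+L_y(f(x))\ge\hat\tau\}$.

Coverage follows from Theorem 2.1, however well or badly training went. The next result controls inefficiency and says how to choose $k$.

**Corollary 4.1 (Optimal Inefficiency).** *Let $\delta_f=2(\sqrt{2\varepsilon_f}+K\varepsilon_f)$, and form the sets $\mathcal C_\tau$ from $\hat p_f$.*

1. *For every $\tau\ge2\lambda$, we have $\mathrm{Reg}_\tau(\mathcal C_\tau)\le\delta_f$. Consequently, every set predictor $\mathcal C'$ with at least the coverage of $\mathcal C_\tau$ satisfies*
$$\mathbb E|\mathcal C_\tau(X)|\le\mathbb E|\mathcal C'(X)|+\delta_f/\tau.$$

2. *Suppose some set predictor has coverage at least $1-\alpha/4$ and inefficiency $\sigma$. If $k\ge16\sigma/\alpha$, $\delta_f\le\alpha/8$ and $n\ge4/\alpha$, then $\hat\tau\ge2\lambda$ with probability at least $1-e^{-\alpha n/24}$.*

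Thus $O((\sigma/\alpha)\log^2M)$ outputs suffice for a minimizer of the loss to return, with high probability, exactly the sets that SCP would return if it knew $P_{Y|X}$. If the labels are strings of $m$ bits, the number of outputs and the decoding time are polynomial in $m$ and nearly linear in $\sigma/\alpha$.

## 5 Converse Bounds

### 5.1 Convex Objectives

A real number can store arbitrarily many bits, so we state the converse for objectives whose approximate minimizers can be decoded. For an $s$-element set $C\subseteq\mathcal Y$, let $\mathcal R_C(v)$ be the expected loss when $Y$ is uniform on $C$. At threshold $1/(2s)$, a set $G$ has regret $|G\triangle C|/(2s)$ under this distribution.

**Proposition 5.1 (Converse).** *Consider any convex loss on a convex subset of $\mathbb R^d$, any decoder $\Gamma$ from outputs to sets, and numbers $\Lambda>\varepsilon>0$. Suppose a family containing at least half of the $s$-element sets has outputs $v_C$ such that, for all $C,C'$ in the family,*

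1. *$\mathcal R_C(v_{C'})\le\mathcal R_C(v_C)+\Lambda$, and*
2. *$\mathcal R_C(v)\le\mathcal R_C(v_C)+\varepsilon$ implies that $\Gamma(v)$ has regret at most $1/4$.*

*Then*
$$d\,\log(\Lambda/\varepsilon)\ge\frac s2\log\frac M{4s}-\log2 .$$

With $k=4s$ and $a=3$, our loss meets these conditions with absolute constants $\Lambda$ and $\varepsilon$ (see Appendix B.5). Hence the order $k\log M$ is optimal for such objectives when $M\ge k^2$.

### 5.2 Cross-Entropy

Consider a softmax layer with logits $A^\top v+b$, where $A\in\mathbb R^{d\times M}$. Its cross-entropy under a label distribution $p$ is
$$\log\sum_ye^{(A^\top v+b)_y}-\langle v,Ap\rangle-\langle b,p\rangle .$$
The minimizing outputs depend on $p$ only through $Ap$. The same holds for least-squares regression onto an output code, and for separate cross-entropies on hashed labels.

**Proposition 5.2 (Error Floor).** *Let $0<\tau\le1/2$ and $M\ge2\max(2d,\lceil1/\tau\rceil)$. There is a distribution $P$ such that, for every $A\in\mathbb R^{d\times M}$, every predictor of the form $\mathcal C(x)=\Gamma(Ap_x)$ has*
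$$\mathrm{Reg}_\tau(\mathcal C)\ge\frac{c_0}{1+\tau d},$$
*where $c_0>0$ is an absolute constant.*

The distribution is chosen before $A$, so learning the output layer does not help. To reach a small regret $\delta$ at $\tau=2/k$, these methods need $\Omega(\min\{M,k/\delta\})$ outputs. Theorem 3.3 needs only
$$O\Big(k\log M\cdot\min\Big\{1+\frac{\log(1/\delta)}{\log k},\ \log M\Big\}\Big).$$

## 6 Related Work

Conformal training was developed in [5, 6, 7] and given an information-theoretic basis in [3]. Zhang and Bates [8] study generalized entropies built from set size and coverage. To our knowledge, the literature contains no convex objective that recovers optimal prediction sets exactly, for every distribution, with dimension and running time $k\,\mathrm{polylog}\,M$.

Output codes for classification go back to Dietterich and Bakiri [9]. Compressed sensing [10] and count-min sketches [11] reduce the number of outputs, but their training losses are of the type covered by Proposition 5.2. Hierarchical and autoregressive models avoid enumerating labels by evaluating the model at many prefixes. They implicitly specify $M-1$ functions of the input.

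The closest earlier result is that of Ramaswamy, Tewari and Agarwal [12]. They give a consistent convex surrogate of dimension $\lceil\log_2M\rceil$ for classification with rejection. It applies to probability thresholds of at least $1/2$, which correspond to lists with one label. In contrast, finding the most likely label with no threshold requires dimension $M-1$ [13].

On the coding side, placing identifying codes in hash cells and peeling them off is standard in sparse recovery [14, 15, 16]. Iterating upper and lower estimates appears in [17, 18]. We take these ideas from that literature. Our contribution is a decoder whose estimates are convex and concave and satisfy (4), which turns it into a training loss.

When every set is good, (4) implies that the encoded labels form an antipodal set of rank $k-1$ in the sense of Naszódi, Szilágyi and Weiner [19]; see also [20]. Those papers construct such sets by perfect hashing. The volume argument behind Proposition 5.1 follows Danzer and Grünbaum [21] and its adaptation in [19].

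## 7 Conclusion

We showed that the link between conformal prediction and list decoding is constructive. A code with a convex decoder yields a training objective that recovers the smallest prediction sets, at a cost governed by the length of the list and the number of bits in a label. The number of outputs has the optimal order at inverse-polynomial error, and is within a factor $O(\log M)$ of that order at zero error. Closing this last gap while keeping a fast decoder is a natural next step.

## Appendix A. Limitations and Other Remarks

**Limitations.** This work is theoretical. We ran no experiments, and the constants are large and unoptimized. As with the usual guarantee for cross-entropy, $\varepsilon_f$ includes the approximation error of the model class. Probabilities below $1/k$ are not recovered. If $k$ is too small for the requested coverage, SCP remains valid but may return all labels.

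**Convexity.** The loss is convex in the model's output. Training is therefore a convex problem for linear and kernel models, but not for deep networks.

## Appendix B. Proofs of Main Theoretical Results

### B.1 Convex Decoding

*Proof of Proposition 3.1.* Expanding the residuals cancels $u_y$ and gives
$$(1-\eta)\,\mathrm{lo}_{y,c}(v,u)=\langle g_y,z_c\rangle-\eta w_c+\sum_{j\in c,\,j\ne y}\big(\eta-\langle g_y,g_j\rangle\big)u_j,\tag{7}$$
$$2\,\mathrm{up}_{y,c}(v,u)=\langle g_y,z_c\rangle+w_c-\sum_{j\in c,\,j\ne y}\big(1+\langle g_y,g_j\rangle\big)u_j.\tag{8}$$
Both expressions are linear in $(v,u)$. Since $-1\le\langle g_y,g_j\rangle\le1-2\gamma\le\eta$, the first is nondecreasing in $u$ and the second is nonincreasing in $u$.

The function $\psi_c(v,u)=\|r_c\|_2-\rho_c$ is jointly convex. It is also nondecreasing in $u$: raising $u_j$ by $t$, for $j\in c$, lowers $\rho_c$ by $t$ and changes $\|r_c\|_2$ by at most $t$.

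1. Induction on (3) shows that each $L^i_y$ is convex in $v$. By the monotonicity just noted, $\mathrm{up}_{y,c}(v,L(v))$ is concave and $\psi_c(v,L(v))$ is convex. Hence $U_y$ is concave and $\mathcal V$ is convex.

2. Clearly $L\ge0$. On $\mathcal V$, the bound $|\langle g_y,r_c\rangle|\le\rho_c$ gives
$$L_y\le\mathrm{up}_{y,c}(v,L)\le L_y+\rho_c\le w_c .$$
All masses are nonnegative, so averaging over the cells of $y$ gives $U_y\le W$. Summing $\rho_c\ge0$ over all cells gives $\sum_yL_y\le W$.

3. For $v=\mathrm{Enc}(u)$, the residuals at $u$ vanish. If $L^i\le u$, then $\mathrm{lo}_{y,c}(v,L^i)\le\mathrm{lo}_{y,c}(v,u)=u_y$. Thus $L\le u$ by induction. It follows that $\mathrm{up}_{y,c}(v,L)\ge\mathrm{up}_{y,c}(v,u)=u_y$ and $\psi_c(v,L)\le\psi_c(v,u)=0$. Finally, $W(v)=\|u\|_1$ because each label lies in $T$ cells. ∎

### B.2 Budget Inequality

*Proof of Proposition 3.2.* **Assigning cells.** Let $S'\subseteq S$, and let $n_c$ be the number of labels of $S'$ in cell $c$. Goodness gives $\sum_c(n_c-1)_+\le a|S'|$, and so
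$$\sum_{c:\,n_c\ge2}n_c\le2a|S'| .$$
At least half of the labels of $S'$ therefore share at most $4a=\beta T$ of their cells with other labels of $S'$.

Start with $S_0=S$, and obtain $S_{i+1}$ by removing all such labels from $S_i$. Then $|S_i|\le k/2^i$, so $S_R$ is empty. For a label $y$ removed from $S_i$, put $i(y)=i$, and choose a set $Z_y$ of exactly $(1-\beta)T$ cells of $y$ that contain no other label of $S_i$.

Any other label $j\in S$ in a cell of $Z_y$ has $i(j)<i(y)$. In particular, the sets $Z_y$ are pairwise disjoint.

**One cell.** For $y\in S$ and any cell $c$, define
$$b_y=L_y-L_y^{i(y)+1}\ge0,\qquad J_c=w_c-\sum_{j\in S,\,j\in c}L_j\ge0 .$$
The second inequality holds because $J_c\ge\rho_c\ge0$. Subtracting (7) from (8) gives the identity
$$2\,\mathrm{up}_{y,c}(v,u)=(1-\eta)\,\mathrm{lo}_{y,c}(v,u)+(1+\eta)\Big(w_c-\sum_{j\in c,\,j\ne y}u_j\Big).$$
Apply it with $c\in Z_y$ and $u=L^{i(y)}$, using three facts:

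- $U_y\le\mathrm{up}_{y,c}(v,u)$, because $u\le L$.
- $\mathrm{lo}_{y,c}(v,u)\le L_y-b_y$, by (3).
- $u_j\ge L_j-b_j$ for every other label $j\in S$ in $c$, because $i(j)+1\le i(y)$. Labels outside $S$ have $u_j\ge0$.

We obtain
$$2(U_y-L_y)\le(1+\eta)J_c-(1-\eta)b_y+(1+\eta)\sum_{j\in S\setminus\{y\},\,j\in c}b_j.\tag{9}$$

**Summing.** Sum (9) over $y\in S$ and $c\in Z_y$. Each cell occurs at most once, and $\sum_cJ_c=T(W-\sum_{y\in S}L_y)$. A given $b_j$ appears with a positive sign only in cells of $j$ outside $Z_j$, of which there are $\beta T$. Dividing by $T$,
$$2(1-\beta)\sum_{y\in S}(U_y-L_y)\le(1+\eta)\Big(W-\sum_{y\in S}L_y\Big)+\big[(1+\eta)\beta-(1-\eta)(1-\beta)\big]\sum_{y\in S}b_y .$$
The square bracket equals $-2\beta$, so the last term can be dropped. The claim follows from
$$\frac{1+\eta}{2(1-\beta)}=\frac{1-2\beta}{1-\beta}\le1-\beta.\qquad∎$$

### B.3 Coding Theorem

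*Proof of Theorem 3.3, part 1.* Convexity follows because $W$ is linear and $U_y$ is concave and nonnegative on $\mathcal V$.

For the running time, first check that $W(v)\le1$. Store the nonzero entries of $L^i$ and all residuals. Before each round, and after the last, test whether $\|r_c\|_2\le\rho_c$ in every cell. Since $\psi_c$ is nondecreasing in $u$ and $L^i\le L$, a failed test shows that $v\notin\mathcal V$.

Suppose the tests pass. Cell $c$ can raise the entry of $y$ only if $\langle g_y,r_c\rangle>\eta\rho_c\ge\eta\|r_c\|_2$. In that case $r_c\ne0$ and
$$\big\|g_y-r_c/\|r_c\|_2\big\|_2^2<2(1-\eta)=8\beta\le\gamma .$$
Each coordinate where the signs disagree contributes at least $1/\ell$ to the left side. Decoding the sign vector of $r_c$ in the binary code therefore returns $y$. So a round requires one binary decoding per cell and changes at most $TB=O(ak)$ entries, each of which affects $T$ cells.

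Take each $h_t$ to be a random polynomial of degree below $k$ over a binary field with $\Theta(\max(M,B))$ elements, and at least $\max(M,B)$, keeping $\log_2B$ bits of its value. Such a polynomial can be evaluated at $k$ points in $k\,\mathrm{polylog}\,k$ field operations [22]. All $R$ rounds thus cost $k\cdot\mathrm{poly}(a\log M)$.

The final residuals give $U_y$. Back-propagating through the branches that attain the maxima and minima gives a subgradient, by the chain rule for monotone compositions. Labels that were never updated contribute zero. ∎

*Proof of part 2.* Fix a label distribution $p$, and put
$$\bar p=\max(p,\lambda),\qquad u=\bar p-\lambda,\qquad t_y=\min(1,kp_y).$$
Then $t_y\bar p_y=p_y$, $t_yu_y=u_y$ and $\sum_yt_y\le k$. The contribution of $p$ to the truncated entropy is
$$h(p)=\|u\|_1-1-\sum_yp_y\log\bar p_y .$$
By Proposition 3.1, the output $\mathrm{Enc}(u)$ is admissible and has expected loss at most $h(p)$. This proves the upper bound on the infimum.

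We next draw a random set $S$ by systematic sampling. Place half-open intervals of lengths $t_1,\dots,t_M$ consecutively on the line. Shift the integers by a uniform number in $[0,1)$, and let $S$ consist of the labels whose intervals are hit. Then $|S|\le k$ and $\mathbb P(y\in S)=t_y$. Define
$$\xi(p)=k\,\mathbb P(S\text{ is not good}),\qquad \xi(P)=\mathbb E\,\xi(p_X).$$

Fix $v\in\mathcal V$ and put $\mu=W-\sum_yt_yL_y\ge0$. When $S$ is not good, the left side of (4) is at most $k$ and its right side is nonnegative. Averaging over $S$ therefore gives
$$\sum_yt_y(U_y-L_y)\le(1-\beta)\mu+\xi(p).\tag{10}$$

Write $q_y=\lambda+U_y$ and $D(x\|x')=x\log(x/x')-x+x'\ge0$. Direct substitution yields
$$\sum_yp_y\mathcal L(v,y)-h(p)=\Big(W-\sum_yt_yU_y\Big)+\sum_yt_yD(\bar p_y\|q_y).$$
By (10), the first term on the right is at least $\beta\mu-\xi(p)$. This proves the lower bound on the infimum. It also shows that
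$$\varepsilon:=\sum_yp_y\mathcal L(v,y)-h(p)+2\xi(p)\ \ge\ \beta\mu+\xi(p)+\sum_yt_yD(\bar p_y\|q_y).\tag{11}$$

Put $\Delta=\sum_yt_y|q_y-\bar p_y|$. Taylor's theorem gives $(x-x')^2\le2\max(x,x')D(x\|x')$. Moreover, $\sum_yt_y\max(\bar p_y,q_y)\le1+\Delta$. By Cauchy–Schwarz and (11), $\Delta^2\le2(1+\Delta)\varepsilon$, and hence
$$\Delta\le\sqrt{2\varepsilon}+2\varepsilon .$$

Since $u_y=0$ whenever $t_y<1$, and $L\le U$,
$$\|L-u\|_1\le\sum_y(1-t_y)L_y+\sum_yt_y(U_y-L_y)+\Delta .$$
The first sum is at most $\mu$, because $\sum_yL_y\le W$. The second is at most $\mu+\xi(p)$ by (10). By (11), the two together are at most $2\varepsilon/\beta$. Thus
$$\|L-u\|_1\le\sqrt{2\varepsilon}+K\varepsilon .$$
Apply this with $p=p_X$ and $v=f(X)$. Taking expectations and using Jensen's inequality gives (6). ∎

*Proof of part 3.* Fix $j\le k$ labels and reveal their $Tj$ hash values one at a time. Conditionally on the past, each value lands in an occupied cell with probability at most $j/B$. The labels therefore meet fewer than $(T-a)j$ cells with probability at most
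$$\binom{Tj}{aj}\Big(\frac jB\Big)^{aj}\le\Big(\frac{eTj}{aB}\Big)^{aj}\le\Big(\frac j{e^2k}\Big)^{aj}.$$

For a fixed set $S$ of at most $k$ labels, a union bound over its subsets gives
$$\mathbb P(S\text{ is not good})\le\sum_{j=1}^k\Big(\frac{ek}j\Big)^j\Big(\frac j{e^2k}\Big)^{aj}=\sum_{j=1}^ke^{-j}\Big(\frac j{e^2k}\Big)^{(a-1)j}\le k^{1-a}.\tag{12}$$
The last step uses that $(j/(e^2k))^j$ decreases on $[1,k]$. The sampled set in part 2 is independent of the hash functions, so the expectation of $\xi(P)$ is at most $k^{2-a}$.

If $a\ge1+\log M$, take the union bound over all sets of at most $k$ labels instead. The probability that any of them is not good is at most
$$\sum_{j=1}^k\Big[\frac{eM}j\Big(\frac j{e^2k}\Big)^a\Big]^j\le\sum_{j\ge1}\Big[\frac M{ek}\,e^{-2(a-1)}\Big]^j\le\sum_{j\ge1}(2M)^{-j}\le\frac1M .$$
Outside this event, $\xi(P)=0$ for every $P$. ∎

### B.4 Optimal Inefficiency

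*Proof of Corollary 4.1.* Fix $x$, let $u=(p_x-\lambda)_+$, and consider a label $y\in\mathcal C_\tau(x)\triangle\mathcal C^*_\tau(x)$.

If $p_x(y)\ge\lambda$, then $\tau$ lies between $\lambda+u_y$ and $\lambda+L_y$, so $|p_x(y)-\tau|\le|L_y-u_y|$. Otherwise $u_y=0$ and $y\in\mathcal C_\tau(x)$, so
$$|p_x(y)-\tau|\le\tau\le2(\tau-\lambda)\le2L_y .$$
The regret bound now follows from (2) and (6). Comparing the costs (1) of $\mathcal C_\tau$ and $\mathcal C'$ gives the bound on inefficiency.

For part 2, the same comparison at $\tau=2\lambda$ gives
$$\mathbb P\big(\hat p_f(Y|X)<2\lambda\big)\le\alpha/4+2\lambda\sigma+\delta_f\le\alpha/2 .$$
The event $\hat\tau<2\lambda$ requires at least $\lfloor\alpha(n+1)\rfloor\ge3\alpha n/4$ calibration values below $2\lambda$. By the multiplicative Chernoff bound, it has probability at most $e^{-\alpha n/24}$. ∎

### B.5 Converse Bounds

*Proof of Proposition 5.1.* Let $Q$ be the convex hull of the points $v_C$. Put $\theta=\varepsilon/\Lambda$ and $Q_C=(1-\theta)v_C+\theta Q\subseteq Q$.

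By convexity and the first condition, $\mathcal R_C\le\mathcal R_C(v_C)+\varepsilon$ on $Q_C$. By the second, $|\Gamma(v)\triangle C|\le s/2$ there. Hence $Q_C$ and $Q_{C'}$ can meet only if $|C\cap C'|\ge s/2$.

For a given $C$, the fraction of $s$-element sets $C'$ with this property is at most $2^s(s/M)^{s/2}$. Each point of $Q$ thus lies in at most $\binom Ms(4s/M)^{s/2}$ of the sets $Q_C$. Comparing volumes in the affine hull of $Q$, whose dimension is at most $d$, gives
$$\tfrac12\theta^d\le(4s/M)^{s/2}.$$
Taking logarithms proves the claim. ∎

**Remark.** To see that our loss meets the hypotheses, take $k=4s$ and $a=3$. By (12), some choice of hash functions makes at least half of the $s$-element sets good. For the uniform distribution on a good $C$, the sampled set is $C$ itself and the slack is zero. The output $v_C=\mathrm{Enc}(3\lambda\mathbf 1_C)$ then attains the minimal risk $-1/4-\log(4\lambda)$. Every $v_{C'}$ has risk at most $-1/4-\log\lambda$, so $\Lambda=\log4$ works. Corollary 4.1 at $\tau=2\lambda=1/(2s)$ supplies an absolute constant $\varepsilon$.

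*Proof of Proposition 5.2.* **The distribution.** Put $m=\max(2d,\lceil1/\tau\rceil)$, $s=\lfloor1/(2\tau)\rfloor$ and $b=(1-s\tau)/(2m-s)$. Note that $b\ge1/(4m)$ and $\tau\ge1/m$.

Let $X=(C,\zeta)$, where $C$ is a uniform $s$-element subset of $\{1,\dots,m\}$. Independently of $C$, the coordinates $\zeta_1,\dots,\zeta_m$ are i.i.d. with density $\phi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. For $i\le m$, set
$$p_X(i)=\frac{\zeta_i}{4m}+\begin{cases}\tau,&i\in C,\\ b,&i\notin C,\end{cases}\qquad p_X(m+i)=b-\frac{\zeta_i}{4m}.$$
All other labels have probability zero. These numbers are nonnegative and sum to one.

**Invisible directions.** Given $C$, the vector $Ap_X$ is a constant plus $A'\zeta$, where $A'$ has $d$ rows and does not depend on $C$. Let $\Pi$ be the orthogonal projection onto $\ker A'$. Its trace is at least $m/2$, so the set $I=\{i:\Pi_{ii}\ge1/4\}$ has at least $m/3$ elements.

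For $i\in I$, let $z$ be the $i$-th column of $\Pi$ divided by $8\Pi_{ii}$. Then $A'z=0$, $z_i=1/8$ and $\|z\|_2\le1/4$.

**A two-point argument.** Since $\|(\sqrt\phi)'\|_2^2=\pi^2/4$, a shift by $t$ moves $\sqrt\phi$ by at most $\pi|t|/2$ in $L^2$. Squared Hellinger distance is subadditive over products. The laws of $(\zeta_j)_{j\ne i}$ and $(\zeta_j-z_j)_{j\ne i}$ are therefore within total variation $\pi/8<1/2$.

Fix $C$ and $i\in C\cap I$. Let $E_i$ be the event that $|\zeta_i|\ge1/32$ and the predictor disagrees with the oracle about label $i$.

Suppose $\zeta_i\in[-3/32,-1/32]$ and both $\zeta$ and $\zeta+z$ lie in $[-1,1]^m$. The predictor makes the same decision at these two points, while the oracle makes opposite decisions. One of them thus belongs to $E_i$. Writing $\Phi$ for the density of $\zeta$, and using $\phi\ge1/2$ on $[-3/32,3/32]$,
$$2\,\mathbb P(E_i\mid C)\ge\int_{\zeta_i\in[-3/32,-1/32]}\min\{\Phi(\zeta),\Phi(\zeta+z)\}\,d\zeta\ge\frac1{16}\cdot\frac12\cdot\frac12 .$$

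On $E_i$, label $i$ contributes at least $1/(128m)$ to (2). Since $\mathbb E|C\cap I|\ge s/3$, the regret is at least $s/(3\cdot128^2m)$. Finally, $s/m\ge1/(8(1+\tau d))$. ∎

## Appendix C. Training with Unconstrained Outputs

The standard perspective construction from convex analysis removes the constraint $v\in\mathcal V$. Let $v_0$ be the output with $w_c=1/(2B)$ and $z_c=0$ in every cell, and put $G=1+\log(1+k)$.

**Proposition C.1.** *For every $\theta\in(0,1)$, there are a map $\pi:\mathbb R^d\to\mathcal V$ and a convex, $O(Gk/\theta)$-Lipschitz loss $F$ on $\mathbb R^d$ such that*
$$F(v,y)\ge\mathcal L(\pi(v),y)\quad\text{for all }v\in\mathbb R^d,$$
$$F\Big(v_0+\frac{v-v_0}{1+\theta},\,y\Big)\le\mathcal L(v,y)+\theta G\quad\text{for all }v\in\mathcal V.$$

*Proof.* Within distance $1/(8B)$ of $v_0$, we have $W\le1$ and $\|z_c\|_2\le\eta w_c$ for all $c$. Hence $L=0$ on this ball, and the ball lies in $\mathcal V$.

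Move the origin to $v_0$, and add a constant to $\mathcal L$ so that it takes values in $[0,G]$. Let $\kappa(v)=\inf\{t>0:v/t\in\mathcal V\}$, which is convex and at most $8B\|v\|_2$. Define
$$\nu(v)=\max\{1,(1+\theta)\kappa(v)\},\qquad\pi(v)=v/\nu(v),$$
$$F(v,y)=\min_{t\ge\nu(v)}\Big[t\,\mathcal L(v/t,y)+\frac G\theta(t-1)\Big].$$
The bracket is jointly convex in $(v,t)$ on the convex set $\{t\ge\nu(v)\}$, so $F$ is convex.

For $t\ge\nu(v)$, compare the values of $t\,\mathcal L(v/t,y)$ at $t/(1+\theta)$ and at $t$. Convexity shows that its right derivative at $t$ is at least $-G/\theta$. The minimum is therefore attained at $t=\nu(v)$, which gives the first inequality.

For $v\in\mathcal V$ we have $\nu(v/(1+\theta))=1$, and convexity of $\mathcal L$ gives the second inequality.

Finally, $F(v,y)\le(2G/\theta)(1+16B\|v\|_2)$. A convex function on $\mathbb R^d$ with this growth is $32GB/\theta$-Lipschitz. ∎

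One can therefore train an unconstrained model $f$ with the loss $F$ and apply Theorem 3.3 to $\pi\circ f$. The map $\pi$ can be computed to any accuracy by bisection, using the membership test of Theorem 3.3.
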